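\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\cO}{\mathcal O}
\newcommand{\cF}{\mathcal F}
\newcommand{\cU}{\mathcal U}
\newcommand{\Ns}{\mathcal N_s}
\newcommand{\fl}{(-\partial_x^2)^s}

\begin{document}

\title[Exterior controllability under positivity constraints]{An elementary proof of exterior controllability under positivity constraints for a 1-D fractional heat equation with $s>1/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the heat equation for $\fl$ on $(-1,1)$, with $\frac12<s<1$ and a control supported in an exterior open set $\cO$. We give a short proof of a theorem stated by Antil, Biccari, Ponce, Warma and Zamorano: in large time, a bounded non-negative control steers any $L^2$ datum to any trajectory whose own control is non-negative and stays above a positive constant on a subinterval of $\cO$. The proof uses one Fourier identity and an explicit formula for the control. For bounded $\cO$, we also determine exactly when the minimal control time is positive. If, in addition, $\overline\cO$ does not meet $[-1,1]$, we recover the existence of a measure control at the minimal time.
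\end{abstract}

\maketitle

\section{Introduction}

This paper deals with the exterior control of the system
\begin{equation}\label{main}
\begin{cases}
\partial_tu+\fl u=0&\text{in }(-1,1)\times(0,T),\\
u=g\chi_{\cO\times(0,T)}&\text{in }(\R\setminus(-1,1))\times(0,T),\\
u(\cdot,0)=u_0&\text{in }(-1,1).
\end{cases}
\end{equation}
Throughout, $\frac12<s<1$ and $\cO\subset\R\setminus(-1,1)$ is a nonempty open set. The aim is to bring the state $u$ onto a given trajectory with a control $g\ge0$.

For the classical heat equation, this problem was studied in \cite{LTZ,PZ}. The fractional equation was considered in \cite{BWZ} with non-negative interior controls, and in \cite{WZ} with unconstrained exterior controls. The constrained exterior problem is the subject of the paper \cite{ABPWZ} by Antil, Biccari, Ponce, Warma and Zamorano; see also the survey \cite{BWZ2}. Their main result, \cite[Theorem 2.3]{ABPWZ}, states that a trajectory generated by a uniformly positive control can be reached in large time. (We quote \cite{ABPWZ,WZ} in their arXiv versions.)

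The difficulty is to obtain null controllability with bounded controls. In \cite{ABPWZ} this is reduced by duality to an $L^1$-observability inequality. The argument for that inequality combines a M\"untz-type estimate, the eigenvalue asymptotics and approximate eigenfunctions of Kwa\'snicki \cite{K1}, and a unique continuation theorem. It passes through a lower bound, uniform in $n$, for the nonlocal normal derivatives $\Ns\varphi_n$ of the eigenfunctions. That bound fails when $\cO$ is bounded and at positive distance from $(-1,1)$; see Remark \ref{rem-false}.

Our proof uses none of these tools. Its steps, and their consequences, are the following.
\begin{itemize}
\item[(i)] A Fourier identity gives a resolvent estimate (Lemma \ref{key}). This single estimate bounds from below, by a negative power of the eigenvalue, both the spectral gaps and $|\Ns\varphi_n|$ on bounded exterior sets.
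\item[(ii)] A product of time delays then gives an explicit bounded null control $p(x)h(t)$ in any time (Theorem \ref{null}). The main result, Theorem \ref{thm1}, follows in a few lines.
\item[(iii)] For bounded $\cO$, Theorem \ref{thm2} describes the data for which the minimal time is zero. Such data exist even when the two initial states differ, so the positivity asserted in \cite[Theorem 2.5]{ABPWZ} needs an exception.
\item[(iv)] For bounded $\cO$ at positive distance from $(-1,1)$, Theorem \ref{thm3} gives a measure control at the minimal time, as in \cite[Theorem 2.6]{ABPWZ}.
\end{itemize}

Several ideas come from earlier work. The identity in (i) is a continuous, quantitative form of the sign-change argument that Trench \cite{Tr} used for multiple eigenvalues of Toeplitz matrices. It implies that the Laplace transform of $\varphi_n$ has no positive zero, a fact already obtained by Zhang \cite[Section 6]{Z}. It also implies that the eigenvalues are simple, which is known; see \cite{K2,KW} for short proofs. As in \cite{K2}, we use a combination of two eigenfunctions annihilated by one linear functional. Step (ii) is the moment method of Fattorini and Russell \cite{FR}, for which a uniform gap is known to be unnecessary \cite{AK}. Cancelling each mode by a delayed copy of the input is the principle of input shaping \cite{SS}. The use of dissipation to meet the constraint, and the compactness argument for (iv), follow \cite{LTZ,PZ,BWZ,ABPWZ}.

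Section \ref{sec2} contains the setting and the statements. Section \ref{sec3} treats the problem without constraints, and Section \ref{sec4} proves the main results. Section \ref{sec5} comments on the scope of the method.

\section{Notation, main results and preliminaries}\label{sec2}

\subsection{Function spaces and the fractional Laplacian}
Let $I=(-1,1)$. Functions on $I$ or $\cO$ are real valued and are extended by zero. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and the scalar product of $L^2(\R)$, and $\widehat w(\xi)=(2\pi)^{-1/2}\int e^{-ix\xi}w(x)\,dx$. The letters $c,C$ denote positive constants that may change from line to line.

The operator $\fl$ is the Fourier multiplier $|\xi|^{2s}$. Its bilinear form on $H^s(\R)$ is
\[
\cF(v,w)=\int_\R|\xi|^{2s}\,\widehat v\,\overline{\widehat w}\,d\xi
=\frac{C_s}2\iint_{\R^2}\frac{(v(x)-v(y))(w(x)-w(y))}{|x-y|^{1+2s}}\,dx\,dy,
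\]
with a constant $C_s>0$; see \cite{NPV}. For an open set $\Omega$, let $\widetilde H^s_0(\Omega)$ consist of the functions in $H^s(\R)$ that vanish outside $\Omega$. Put $V=\widetilde H_0^s(I)$, and let $A$ be the self-adjoint operator in $L^2(I)$ defined by $\cF$ on $V$. Since $V$ embeds compactly in $L^2(I)$, there is an orthonormal basis $(\varphi_n)_{n\ge1}$ of eigenfunctions of $A$, with eigenvalues $0<\lambda_1\le\lambda_2\le\cdots$.

For $|x|>1$ and $y\in I$, set $\kappa_x(y)=C_s|x-y|^{-1-2s}$. The nonlocal normal derivative of $w\in V$ is
\[
\Ns w(x)=-(\kappa_x,w),\qquad |x|>1.
\]
For a finite measure or an $L^2$ density $\nu$ on $\R\setminus I$, we put
\[
B\nu(y)=C_s\int\frac{d\nu(x)}{|x-y|^{1+2s}},\qquad y\in I.
\]

\subsection{Main results}
We use the control space of \cite{ABPWZ},
\[
\cU_T=L^\infty(\cO\times(0,T))\cap L^2((0,T);\widetilde H^s_0(\cO)).
\]
The target $u^*$ is the solution of \eqref{main} with initial datum $u_0^*\in L^2(I)$ and a control $g^*$ that belongs to $\cU_T$ for every $T$. We assume that, for some $\alpha>0$ and some nonempty open interval $J\subset\cO$,
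\begin{equation}\label{H}
g^*\ge0\ \text{ a.e. in }\cO\times(0,\infty),\qquad g^*\ge\alpha\ \text{ a.e. in }J\times(0,\infty).
\end{equation}

\begin{theorem}\label{thm1}
Let $\frac12<s<1$ and assume \eqref{H}. There is $K=K(s,J)$ such that, for every $u_0\in L^2(I)$ and every
\[
T\ge1+\frac1{\lambda_1}\log^+\frac{K\|u_0-u_0^*\|}{\alpha},
\]
there is a non-negative $g\in\cU_T$ for which the solution of \eqref{main} satisfies $u(T)=u^*(T)$ a.e. in $I$. If $u_0\ge0$, then $u\ge0$ a.e. in $I\times(0,T)$.
\end{theorem}

\begin{remark}
Theorem \ref{thm1} contains \cite[Theorem 2.3]{ABPWZ}, where it is assumed that $\cO$ is bounded, $u_0^*>0$, and $g^*\ge\alpha$ on all of $\cO$. Taken literally, this last condition is incompatible with $g^*\in\cU_T$, since the functions in $\widetilde H_0^s(\cO)$ are continuous on $\R$. Condition \eqref{H} avoids the conflict. One may instead keep $g^*\ge\alpha$ on $\cO$ and relax the Sobolev condition. Our proof also covers that reading: it only adds to $g^*$ a bounded term $p(x)h(t)$ with $p\in C_c^\infty(J)$, and then uses linearity and the maximum principle.
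\end{remark}

By Theorem \ref{thm1}, the minimal time
\[
T_{\min}=\inf\{T>0:\ u(T)=u^*(T)\text{ in $I$ for some }0\le g\in\cU_T\}
\]
is finite. The next result says when it is positive.

\begin{theorem}\label{thm2}
In the setting of Theorem \ref{thm1}, let $\cO$ be bounded. Then $T_{\min}=0$ if and only if $u_0^*-u_0=B\nu$ for a finite non-negative measure $\nu$ on $\overline\cO\setminus\{-1,1\}$. In particular, $T_{\min}>0$ unless $u_0^*-u_0$ agrees a.e. with a smooth, convex, non-negative function on $I$.
\end{theorem}

Suppose now that $\overline\cO$ is compact and disjoint from $[-1,1]$. For a finite measure $g$ on $\overline\cO\times[0,T]$, that is, an element of the dual of $C(\overline\cO\times[0,T])$, we define the final state by
\begin{equation}\label{meas}
u(T)=e^{-TA}u_0+\int e^{-(T-t)A}\kappa_x\,dg(x,t).
\end{equation}
The integrand is continuous with values in $L^2(I)$. Pairing \eqref{meas} with a final datum of the adjoint equation gives the transposition identity used in \cite{ABPWZ}.

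\begin{theorem}\label{thm3}
In the setting of Theorem \ref{thm1}, let $\overline\cO$ be compact and disjoint from $[-1,1]$. Then there is a finite non-negative measure $g$ on $\overline\cO\times[0,T_{\min}]$ for which $u(T_{\min})=u^*(T_{\min})$ a.e. in $I$.
\end{theorem}

\subsection{Well-posedness}
From now on $u(t)$ denotes the restriction of the state to $I$. If $\gamma\in\widetilde H^s_0(\cO)$ and $w\in V$, the double integral defining $\cF$ gives
\[
-\cF(\gamma,w)=\int_IwB\gamma\,dy=-\int_\cO\gamma\,\Ns w\,dx.
\]
Thus $B$ is bounded from $\widetilde H^s_0(\cO)$ to $V'$, and the weak form of \eqref{main} is
\[
u'+Au=Bg\ \text{ in }V',\qquad u(0)=u_0.
\]
For $g\in\cU_T$, the standard variational theory \cite[Chapter XVIII]{DL} gives a unique solution in $L^2((0,T);V)\cap H^1((0,T);V')\subset C([0,T];L^2(I))$. Testing with $\varphi_n$, we find
\begin{equation}\label{modes}
e^{\lambda_nT}(u(T),\varphi_n)=(u_0,\varphi_n)-\int_0^T\!\!\int_\cO e^{\lambda_nt}g(x,t)\,\Ns\varphi_n(x)\,dx\,dt.
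\end{equation}
If $g\ge0$, testing with $u^-=\max\{-u,0\}$ and using $\cF(u,u^-)\le0$ shows that $\|u^-(t)\|$ is non-increasing. This is the maximum principle: $u_0\ge0$ and $g\ge0$ imply $u\ge0$.

\section{Null controllability with bounded controls and no constraints}\label{sec3}

All the information we need on the gaps and on $\Ns\varphi_n$ comes from the following estimate. For $r>0$, put
\[
\ell_r(w)=\int_{-1}^1e^{ry}w(y)\,dy.
\]

\begin{lemma}\label{key}
For all $r>0$, $\lambda\ge\lambda_1$ and $w\in D(A)$,
\[
\|w\|\le C\lambda^4\big(\|(A-\lambda)w\|+|\ell_r(w)|\big).
\]
The constant depends only on $s$ and $r$, and is uniform for $r$ in compact subsets of $(0,\infty)$.
\end{lemma}

\begin{proof}
We may assume that $\|w\|=1$. Put $f=(A-\lambda)w$, $\mu=\lambda^{1/(2s)}$ and
\[
Q(v)=\cF(w,v)-\lambda(w,v),\qquad v\in H^s(\R).
\]
Then $Q(v)=(f,v)$ for $v\in V$. We evaluate $Q$ at $w$ and at
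\[
z(x)=\int_{-\infty}^xe^{-r(x-y)}w(y)\,dy,\qquad\text{for which}\qquad\widehat z(\xi)=\frac{\widehat w(\xi)}{r+i\xi}.
\]

\textbf{Step 1: upper bound.} The function $z\in H^1(\R)$ vanishes for $x\le-1$ and equals $\ell_r(w)e^{-rx}$ for $x\ge1$. Fix a smooth $\eta$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, and set $\zeta(x)=\eta(x)e^{-rx}$. Then $v=z-\ell_r(w)\zeta$ belongs to $V$, and $\|v\|\le C$. Since $\zeta\in H^2(\R)$, we have $|Q(\zeta)|\le\|\fl\zeta\|+\lambda\|\zeta\|\le C\lambda$. From $Q(w)=(f,w)$ and $Q(z)=(f,v)+\ell_r(w)Q(\zeta)$ we get
\begin{equation}\label{upper}
|Q(w)|+|Q(z)|\le C\lambda\big(\|f\|+|\ell_r(w)|\big).
\end{equation}

\textbf{Step 2: lower bound.} The number $Q(z)$ is real, and $\operatorname{Re}\frac1{r+i\xi}=\frac r{r^2+\xi^2}$. Hence Plancherel's theorem gives
\begin{equation}\label{identity}
\frac{Q(w)}{r^2+\mu^2}-\frac{Q(z)}r=\int_\R M(\xi)|\widehat w(\xi)|^2\,d\xi,\qquad
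M(\xi)=\frac{(|\xi|^{2s}-\mu^{2s})(\xi^2-\mu^2)}{(r^2+\mu^2)(r^2+\xi^2)}.
\end{equation}
The two factors in the numerator have the same sign, so $M\ge0$.

Let $\delta=\big||\xi|-\mu\big|$. Since $|t^a-1|\ge|t-1|$ for $t\ge0$ and $a\ge1$, the numerator is at least $\mu^{2s-1}\delta\cdot\mu\delta=\lambda\delta^2$. Recall that $\mu$ is bounded away from zero. If $\delta\ge\frac12$, then $|\xi|\le\mu+\delta\le C\mu\delta$, so the denominator is at most $C\mu^4\delta^2$ and $M\ge c\lambda\mu^{-4}$.

The set $\{\delta<\frac12\}$ has measure at most $2$, and $|\widehat w|^2\le1/\pi$ by the Cauchy--Schwarz inequality. The integral in \eqref{identity} is therefore at least $c\lambda\mu^{-4}(1-2/\pi)$. Comparing with \eqref{upper} and using $\mu\le C\lambda$, we obtain the lemma.
\end{proof}

\begin{lemma}\label{spec}
With constants depending only on $s$, the following hold for every $n\ge1$.
\begin{enumerate}
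\item[(a)] $n\le C\lambda_n^{1/(2s)}$.
\item[(b)] $|\lambda_m-\lambda_n|\ge c\lambda_n^{-4}$ for all $m\ne n$.
\item[(c)] For a suitable choice of the sign of $\varphi_n$, we have $-\Ns\varphi_n(x)\ge ce^{-2x}\lambda_n^{-4}$ for all $x>1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We argue as Li and Yau \cite{LY}. For $k\le n$ we have $\int|\xi|^{2s}|\widehat\varphi_k|^2\,d\xi\le\lambda_n$, so at least half of the mass of $|\widehat\varphi_k|^2$ lies in $\{|\xi|^{2s}\le2\lambda_n\}$. By Bessel's inequality, $\sum_k|\widehat\varphi_k(\xi)|^2\le1/\pi$. Integrating over that set gives $\frac n2\le\frac2\pi(2\lambda_n)^{1/(2s)}$.

(b) Choose a unit vector $w$ in the span of $\varphi_m$ and $\varphi_n$ with $\ell_1(w)=0$. Then $\|(A-\lambda_n)w\|\le|\lambda_m-\lambda_n|$, and Lemma \ref{key} gives the claim.

(c) Apply Lemma \ref{key} with $w=\varphi_n$ and $\lambda=\lambda_n$. It shows that the continuous function $r\mapsto\ell_r(\varphi_n)$ has no zero in $(0,\infty)$, and has modulus at least $c\lambda_n^{-4}$ on $[1,2]$. Choose the sign of $\varphi_n$ so that this function is positive. For $x>1$ and $y\in I$ we have $\Gamma(1+2s)(x-y)^{-1-2s}=\int_0^\infty r^{2s}e^{-r(x-y)}\,dr$. By Fubini's theorem,
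\[
-\Ns\varphi_n(x)=\frac{C_s}{\Gamma(1+2s)}\int_0^\infty r^{2s}e^{-rx}\ell_r(\varphi_n)\,dr\ge ce^{-2x}\lambda_n^{-4},
\]
where we kept only the range $1\le r\le2$.
\end{proof}

Next we construct a family biorthogonal to the exponentials $e^{\lambda_nt}$.

\begin{lemma}\label{bio}
For every $T>0$ there are $q_n\in L^\infty(0,T)$ and $C=C(s,T)$ such that, for all $k,n\ge1$,
\[
\int_0^Te^{\lambda_kt}q_n(t)\,dt=\delta_{kn},\qquad\|q_n\|_{L^\infty}\le Ce^{-\lambda_nT/4}.
\]
\end{lemma}

\begin{proof}
Fix $\theta\in(\frac1{2s},1)$. By Lemma \ref{spec}(a), we can choose $\varepsilon>0$ so that the delays $\tau_m=\varepsilon\lambda_m^{-\theta}$ have sum $T/3$. By the same bound, the numbers $a_m=e^{-\lambda_m\tau_m}\in(0,1)$ satisfy $\sum_m\sqrt{a_m}<\infty$. For bounded, compactly supported $f$ on $\R$, put
\[
D_mf(t)=f(t)-a_mf(t-\tau_m).
\]
Then
\[
\int_\R e^{\lambda t}D_mf\,dt=\big(1-e^{(\lambda-\lambda_m)\tau_m}\big)\int_\R e^{\lambda t}f\,dt,
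\]
and the factor on the right vanishes at $\lambda=\lambda_m$. Define
\[
f_n=\Big(\prod_{m\ne n}D_m\Big)\chi_{(T/3,2T/3)}.
\]
Since $\|D_mf-f\|_{L^\infty}\le a_m\|f\|_{L^\infty}$, the partial products converge uniformly, and $\|f_n\|_{L^\infty}\le\prod_m(1+a_m)\le C$. They are all supported in $[0,T]$. Hence $\int_0^Te^{\lambda_kt}f_n\,dt=0$ for $k\ne n$, while
\[
\Big|\int_0^Te^{\lambda_nt}f_n\,dt\Big|\ge\frac T3e^{\lambda_nT/3}P_n,\qquad P_n=\prod_{m\ne n}\big|1-e^{(\lambda_n-\lambda_m)\tau_m}\big|.
\]

The factors of $P_n$ with $\lambda_m>2\lambda_n$ have product at least $\prod_m(1-\sqrt{a_m})>0$. There are at most $C\lambda_n^{1/(2s)}$ other factors, by Lemma \ref{spec}(a). Each of them is at least $c\lambda_n^{-4-\theta}$, by Lemma \ref{spec}(b) and the inequality $|1-e^x|\ge\frac12\min\{1,|x|\}$. As $2s>1$, it follows that
\[
P_n\ge\exp\big(-C\lambda_n^{1/(2s)}\log(2+\lambda_n)\big)\ge ce^{-\lambda_nT/12}.
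\]
The functions $q_n=f_n\big/\int_0^Te^{\lambda_nt}f_n\,dt$ have the required properties.
\end{proof}

We can now write down a null control.

\begin{theorem}\label{null}
Let $\frac12<s<1$, let $J\subset\cO$ be an open interval, and let $p\in C_c^\infty(J)$ satisfy $0\le p\le1$ and $p\not\equiv0$. For every $T>0$ there is $K_T=K_T(s,p)$ with the following property. For each $u_0\in L^2(I)$ there is $h\in L^\infty(0,T)$ with
\[
\|h\|_{L^\infty}\le K_T\|u_0\|
\]
such that the control $g=p(x)h(t)\in\cU_T$ gives $u(T)=0$.
\end{theorem}

\begin{proof}
After a reflection we may assume that $J\subset(1,\infty)$. By Lemma \ref{spec}(c), $b_n:=-\int p\,\Ns\varphi_n\,dx\ge c\lambda_n^{-4}$. Set
\[
h=-\sum_{n\ge1}\frac{(u_0,\varphi_n)}{b_n}\,q_n.
\]
The sum of the $L^\infty$-norms of the terms is at most $C\|u_0\|\sum_n\lambda_n^4e^{-\lambda_nT/4}$, which is finite by Lemma \ref{spec}(a). By \eqref{modes} and Lemma \ref{bio}, for every $n$,
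\[
e^{\lambda_nT}(u(T),\varphi_n)=(u_0,\varphi_n)+b_n\int_0^Te^{\lambda_nt}h(t)\,dt=0.\qedhere
\]
\end{proof}

\begin{remark}\label{rem-false}
Some decay in $n$ is unavoidable in Lemma \ref{spec}(c). If $\overline\cO$ is compact and disjoint from $[-1,1]$, Parseval's identity gives
\[
\sum_n\|\Ns\varphi_n\|_{L^2(\cO)}^2=\int_\cO\|\kappa_x\|^2\,dx<\infty.
\]
Thus $\Ns\varphi_n\to0$ in $L^2(\cO)$ and in $L^1(\cO)$. The uniform lower bounds in \cite[Lemma 4.3]{WZ} and \cite[Lemma 3.5]{ABPWZ} therefore do not hold for such $\cO$. Theorem \ref{null} shows that the null controllability deduced from them is nevertheless true.
\end{remark}

\section{Proofs of the main results}\label{sec4}

Take $J$ as in \eqref{H}, and fix $p$ as in Theorem \ref{null}.

\begin{proof}[\bf Proof of Theorem \ref{thm1}]
Let $K=K_1$. On $(0,T-1)$ take $g=g^*$. By the choice of $T$,
\[
K\|(u-u^*)(T-1)\|\le Ke^{-\lambda_1(T-1)}\|u_0-u_0^*\|\le\alpha.
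\]
Apply Theorem \ref{null} to $u-u^*$ on $(T-1,T)$. It gives $h$ with $|h|\le\alpha$ such that the choice $g=g^*+ph$ on this interval yields $u(T)=u^*(T)$. The resulting control belongs to $\cU_T$. It is non-negative by \eqref{H}, because $p$ is supported in $J$ and $0\le p\le1$. The last assertion follows from the maximum principle.
\end{proof}

The two remaining proofs use the classical fact that $\varphi_1$ can be taken continuous and strictly positive in $I$; see \cite[Section 1]{Z} and the references there.

\begin{proof}[\bf Proof of Theorem \ref{thm2}]
Put $d=u_0^*-u_0$.

\textbf{Step 1: sufficiency.} Let $d=B\nu$ with $\nu$ as in the statement. We first check that $d$ is an $L^2$-limit of functions $B\gamma$ with $0\le\gamma\in C_c^\infty(\cO)$. By dominated convergence, it is enough to treat measures supported away from $\pm1$. The map $x\mapsto\kappa_x\in L^2(I)$ is continuous for $|x|>1$. So for such a measure, $B\nu$ is a limit of finite non-negative combinations of the $\kappa_x$ with $x\in\overline\cO$ and $|x|>1$. Each of these $\kappa_x$ is a limit of functions $B\gamma$.

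Fix $T>0$ and choose $\gamma$ with $K_T\|B\gamma-d\|<\alpha$. On $(0,\varepsilon)$ take $g=g^*+\gamma/\varepsilon$. As $\varepsilon\to0$,
\[
(u-u^*)(\varepsilon)=-e^{-\varepsilon A}d+\frac1\varepsilon\int_0^\varepsilon e^{-tA}B\gamma\,dt\longrightarrow B\gamma-d\quad\text{in }L^2(I).
\]
Hence $K_T\|(u-u^*)(\varepsilon)\|\le\alpha$ for some $\varepsilon<T$. As in the previous proof, a non-negative control $g^*+ph$ on $(\varepsilon,\varepsilon+T)$ reaches the target. Thus $T_{\min}\le2T$ for every $T>0$.

\textbf{Step 2: necessity.} Suppose that controls $0\le g_k\in\cU_{T_k}$ reach the target at times $T_k\to0$. Let $w_k$ be the solution in $I$ with control $g_k$ and zero initial datum. Then $w_k\ge0$, and
\[
w_k(T_k)=u^*(T_k)-e^{-T_kA}u_0\longrightarrow d\quad\text{in }L^2(I).
\]
By \eqref{modes}, $e^{\lambda_1t}(w_k(t),\varphi_1)$ is non-decreasing, so $(w_k(t),\varphi_1)\le C$ on $[0,T_k]$. Consider the non-negative functions
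\[
\nu_k=\int_0^{T_k}(w_k(t)+g_k(t))\,dt\in H^s(\R),
\]
which vanish outside $I\cup\cO$. We have $(\nu_k,\varphi_1)\le CT_k$, and therefore $\nu_k\to0$ in $L^1_{\rm loc}(I)$. Integrating the weak equation in time gives
\begin{equation}\label{weak}
(w_k(T_k),\psi)=-\int_\R\nu_k\,\fl\psi\,dx,\qquad\psi\in C_c^\infty(I).
\end{equation}
The function $-\fl\psi$ is bounded and continuous. Outside the support of $\psi$ it equals $C_s\int\psi(y)|x-y|^{-1-2s}\,dy$.

Take a nonzero $\psi\ge0$ supported in $(-\frac12,\frac12)$. Then $-\fl\psi\ge c$ on the bounded set $(I\cup\cO)\setminus(-\frac12,\frac12)$, while $\nu_k\to0$ in $L^1(-\frac12,\frac12)$. So \eqref{weak} shows that $(\nu_k)$ is bounded in $L^1(\R)$. A subsequence converges weakly-$\star$ to a finite measure $\nu\ge0$ on $\overline I\cup\overline\cO$ with $\nu(I)=0$. Passing to the limit in \eqref{weak} for every $\psi$ gives $d=B\nu$ a.e. in $I$. Finally, $\nu$ has no atom at $\pm1$, because $d\in L^2(I)$ and $(1\mp y)^{-1-2s}\notin L^2(I)$.

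The last assertion holds because $B\nu$ is smooth, convex and non-negative on $I$.
\end{proof}

For example, if $u_0=1$ and $u_0^*=1+Bp$, then $T_{\min}=0$, although the two initial states are positive and different.

\begin{proof}[\bf Proof of Theorem \ref{thm3}]
Choose controls $0\le g_k\in\cU_{T_k}$ that reach the target at times $T_k\to T_{\min}$, with $T_k\le T_{\min}+1$. Extend them by zero for $t>T_k$. By \eqref{modes},
\begin{equation}\label{limit}
e^{\lambda_nT_k}(u^*(T_k),\varphi_n)=(u_0,\varphi_n)+\iint e^{\lambda_nt}(\kappa_x,\varphi_n)\,g_k(x,t)\,dx\,dt.
\end{equation}
The functions $x\mapsto(\kappa_x,\varphi_n)$ are continuous on $\overline\cO$, and $(\kappa_x,\varphi_1)\ge c$ there. The case $n=1$ shows that $(g_k)$ is bounded in $L^1$. A subsequence converges weakly-$\star$ to a measure $g\ge0$ on $\overline\cO\times[0,T_{\min}+1]$, and this measure is supported in $\{t\le T_{\min}\}$. Let $k\to\infty$ in \eqref{limit}. We find that $u^*(T_{\min})$ and the state \eqref{meas} at time $T_{\min}$ have the same coefficients in the basis $(\varphi_n)$, so they are equal.
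\end{proof}

\section{Concluding remarks}\label{sec5}

For $\frac12<s<1$ and under \eqref{H}, the target is reached by modifying $g^*$ only during the last unit of time, along one fixed spatial profile. We close with three comments on the method.

\begin{itemize}
\item[1.] \textbf{The range of $s$.} The assumption $s>\frac12$ is essential to the construction in Lemma \ref{bio}, where the delays must be summable while $\lambda_m\tau_m\to\infty$. It is also a hypothesis of Theorems 2.3, 2.5 and 2.6 of \cite{ABPWZ}. We have not considered the lack of controllability for $s\le\frac12$.

\item[2.] \textbf{The exponents.} The power $\lambda_n^{-4}$ in Lemma \ref{spec} has not been optimized, and the asymptotics in \cite{K1} give a much larger gap. Any fixed power is enough for the proof.

\item[3.] \textbf{Higher dimensions.} In Lemma \ref{key}, the exterior part of $z$ is determined by the single number $\ell_r(w)$. This is special to an interval, and the argument gives no result in higher dimensions.
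\end{itemize}

\end{document}
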